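# TWO ROWS, THEN THE REST: A SIMPLER PROOF OF THE ADDITION REPAIR RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neuro-symbolic model can compute every sum correctly from a wrong addition table, provided it renames its concepts to match. How wrong must such a table be? Anonymous (2026) proved that, with $n$ concepts, the smallest possible number of wrong entries is $2(n-1)$, and deduced a tight unique-repair radius of $n-2$. Their proof uses displacement histograms, a convexity lemma, and the Cauchy–Schwarz inequality. We prove the full theorem without these tools, by observing that the rows and columns of the addition table increase. When both inputs are renamed, two rows that are out of order contain at least $n$ wrong entries, and each of the other $n-2$ rows contains at least one. The same argument gives the repair guarantee for every table that increases strictly in each input.

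## 1 INTRODUCTION

In a neuro-symbolic model for digit addition, two encoders turn images into concepts, and a symbolic table turns the concepts into a sum. Errors in the two stages can cancel. If the table exchanges the rows for 1 and 2, and the first encoder exchanges the same two digits, every predicted sum is right. So when does the cheapest repair of a corrupted table restore true addition?

Anonymous (2026, Theorem 3) answer this question exactly. The closest wrong table that a renaming can conceal has $2(n-1)$ wrong cells. Minimum-edit repair therefore identifies addition after any $n-2$ corruptions, whereas $n-1$ corruptions can produce a tie.

The substance of that theorem is the lower bound. For permutations $p,q$ that are not both the identity, one must show that $p(a)+q(b)\neq a+b$ in at least $2(n-1)$ cells. The original proof bounds the number of cells that *agree*. It forms histograms of the displacements $p(a)-a$ and $q(b)-b$, writes the agreement count as an inner product, and applies Cauchy–Schwarz. A separate lemma bounds each histogram's norm by isolating its largest bin and maximizing a convex quadratic. A further argument about translations shows that only the identity pair reproduces addition.

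We locate the cells that *disagree*. A permutation other than the identity must decrease somewhere, and the addition table never decreases. This observation replaces all of the steps just listed.

This paper contributes:

1. **A direct proof of the full repair theorem.** The lower bound becomes the count $n+(n-2)$, with no auxiliary lemma and no computation with the table's values.
2. **A weaker hypothesis for the same guarantee.** The count depends only on order, so unique repair up to $n-2$ corruptions holds for every strictly increasing table.

## 2 RELATED WORK

Models that predict correct labels through unintended concepts are said to take reasoning shortcuts (Marconato et al., 2023). Takemura et al. (2026) ask when correct constraints determine the concept mapping, and remove ambiguity by adding constraints. The closest work is Anonymous (2026), who allow the table itself to be wrong. The formulation and Theorem 1 are theirs, and theirs is the only earlier proof we know. We also keep their elementary steps: the reduction to permutations, the case where only one input is renamed, the cyclic-shift example, and the passage from distance to radius. All are proved again below. Our new step is the central case, in which both inputs are renamed.

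Distances between operation tables have also been studied for finite groups (Drápal, 1992). Following Drápal, Vojtěchovský & Wanless (2012, Sections 4–5) find a few rows that jointly contain many disagreements and add a smaller contribution from the remaining rows. Our count has the same shape. They obtain those few rows from associativity, while we obtain them from a descent of a permutation.

## 3 PROBLEM FORMULATION

Fix $n\ge2$ and write $\mathcal V=\{0,\dots,n-1\}$. A *table* is a map from $\mathcal V^2$ to a label set $\mathcal Y$, with the first input indexing rows. The distance $\mathrm{ed}(T,T')$ is the number of cells in which two tables differ. We denote the intended table by $K^\star$ and the supplied, possibly corrupted, table by $K$.

A *zero-loss explanation* consists of a table $T$ and two arbitrary maps $\alpha_1,\alpha_2:\mathcal V\to\mathcal V$ such that

$$T(\alpha_1(u),\alpha_2(v))=K^\star(u,v)\qquad\text{for all }u,v\in\mathcal V. \tag{1}$$

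We then call $T$ a *zero-loss table*. The *cost* of the explanation is $\mathrm{ed}(K,T)$. The *identity explanation* has $\alpha_1=\alpha_2=\mathrm{id}$ and $T=K^\star$, and every other zero-loss explanation is a *competitor*. This is the setting of Anonymous (2026), with full support, one map per input, and unit edit costs.

For permutations $p,q$ of $\mathcal V$, put

$$T_{p,q}(a,b)=K^\star(p(a),q(b)).$$

A cell of $T_{p,q}$ is *wrong* if it differs from the same cell of $K^\star$.

## 4 WHAT MONOTONICITY ESTABLISHES

**Theorem 1** (Addition repair radius; Anonymous, 2026)**.** *Let $n\ge2$ and $K^\star(u,v)=u+v$.*

*(a) The zero-loss tables are exactly the tables $T_{p,q}(a,b)=p(a)+q(b)$, where $p,q$ are permutations.*

*(b) Whenever $(p,q)\ne(\mathrm{id},\mathrm{id})$, we have $\mathrm{ed}(K^\star,T_{p,q})\ge2(n-1)$, and some pair attains equality. In particular,*

$$\min_{T_{p,q}\ne K^\star}\mathrm{ed}(K^\star,T_{p,q})=2(n-1).$$

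*(c) If $\mathrm{ed}(K,K^\star)\le n-2$, the identity explanation is strictly cheaper than every competitor. For some $K$ with $\mathrm{ed}(K,K^\star)=n-1$, it ties with the cheapest competitor.*

Figure 1 shows the idea when neither permutation is the identity. Pick two adjacent rows that $p$ puts in decreasing order. In any column, their two entries decrease, so they cannot both be right. Every other row is put out of order by $q$, so it cannot be entirely right. Appendix A.1 gives the whole proof.

$$
K^\star=\left[\begin{array}{cccc}0&1&2&3\\1&2&3&4\\ \hline 2&3&4&5\\3&4&5&6\end{array}\right]
\qquad
T_{p,q}=\left[\begin{array}{cccc}\boxed{4}&1&2&3\\ \boxed{5}&2&3&4\\ \hline \boxed{6}&3&4&5\\3&\boxed{0}&\boxed{1}&\boxed{2}\end{array}\right]
$$

Figure 1: The count for $n=4$, where $p$ takes the values $1,2,3,0$ and $q$ takes the values $3,0,1,2$. Wrong cells are boxed. The two rows below the line contribute one per column, and the rows above it contribute one each.

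Because this reasoning only compares entries, it applies beyond addition.

**Proposition 2** (Repair of increasing tables)**.** *Let $\mathcal Y$ be totally ordered, and let every row and column of $K^\star$ be strictly increasing. Then the table of every competitor is at distance at least $2(n-1)$ from $K^\star$. The identity explanation is uniquely cheapest whenever $\mathrm{ed}(K,K^\star)\le n-2$.*

Examples include sums with positive weights, the sum of squares $u^2+v^2$, and the multiplication table $(u+1)(v+1)$.

## 5 LIMITATIONS AND CONCLUSION

Like the original theorem, our results assume full support and unit edit costs, and they make no claim about what neural training finds. The bound in Proposition 2 is not attained by every increasing table, and it can fail when strict monotonicity is weakened (Appendix A.2).

For addition, order alone gives the sharp lower bound. The arithmetic of the table is needed only to exhibit a competitor that meets it.

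## AI USE STATEMENT

An AI model produced the argument and the text. No step relies on a computer calculation.

## A PROOFS AND EXAMPLES

### A.1 ADDITION

*Proof of Theorem 1.* Every row and column of $K^\star$ is strictly increasing.

**Zero-loss tables.** If $\alpha_1(u)=\alpha_1(u')$, Equation 1 makes rows $u$ and $u'$ of $K^\star$ equal, so $u=u'$. Hence $\alpha_1$ is a permutation, and likewise $\alpha_2$. Equation 1 now says that $T=T_{p,q}$ with $p=\alpha_1^{-1}$ and $q=\alpha_2^{-1}$. Conversely, every $T_{p,q}$ satisfies Equation 1 with the maps $p^{-1},q^{-1}$. This proves (a), and shows that competitors correspond to pairs $(p,q)\neq(\mathrm{id},\mathrm{id})$.

**Lower bound.** Fix such a pair. If $q=\mathrm{id}$, then $p$ moves at least two rows, and each moved row is wrong throughout. This gives at least $2n$ wrong cells. The case $p=\mathrm{id}$ is symmetric.

Otherwise neither permutation is increasing. Choose $i$ with $p(i)>p(i+1)$. From row $i$ to row $i+1$, every column of $T_{p,q}$ falls while every column of $K^\star$ rises, so these two rows contain a wrong cell in each of the $n$ columns. Each of the other $n-2$ rows fails to be increasing, because $q$ does, and so contains a wrong cell. The total is at least

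$$n+(n-2)=2(n-1).$$

**Equality.** Let $T^\circ=T_{p,q}$ for $p(a)=(a+1)\bmod n$ and $q(b)=(b-1)\bmod n$. Then

$$T^\circ(a,b)=a+b-n\,\mathbf 1\{a=n-1\}+n\,\mathbf 1\{b=0\}.$$

A cell is wrong precisely when exactly one indicator equals one, which happens in $2(n-1)$ cells. This proves (b).

**Unique repair.** The identity explanation costs $t=\mathrm{ed}(K,K^\star)$. By the lower bound and the triangle inequality, a competitor with table $T$ costs

$$\mathrm{ed}(K,T)\ge 2(n-1)-t, \tag{2}$$

which is greater than $t$ if $t\le n-2$.

**Tie.** Form $K$ from $K^\star$ by copying $n-1$ of the wrong cells of $T^\circ$. Both $K^\star$ and $T^\circ$ are then at distance $n-1$ from $K$, and Equation 2 shows that no competitor is cheaper. This proves (c). □

### A.2 OTHER TABLES

*Proof of Proposition 2.* The paragraphs "Zero-loss tables", "Lower bound", and "Unique repair" use no property of $K^\star$ except that its rows and columns increase strictly. They apply word for word. □

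**The bound need not be attained.** The table $K^\star(u,v)=nu+v$ has distinct entries. Every moved row or column is therefore wrong throughout, and every competitor has at least $2n$ wrong cells.

**Weak monotonicity is insufficient.** In $K^\star(u,v)=\max(u,v)$, exchanging 0 and 1 in both inputs changes only the cells $(0,0)$ and $(1,1)$. This is fewer than $2(n-1)$ for $n\ge3$. Anonymous (2026, Proposition 6) observe the same effect of an adjacent exchange in the comparison table.

**Distinct entries within rows and columns are insufficient.** Addition modulo $n$ has this property, yet the opposite cyclic shifts of Appendix A.1 leave its table unchanged.
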